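# Probabilistic Classifier Trees with Optimal Search Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier tree of height $l$ with log-loss regret $r$ is known to achieve 0/1 regret $\sqrt{2r}+\epsilon$ with $O(l/\epsilon)$ evaluations of its node classifiers. We show that under a random coding of the labels, $l+O(1/\epsilon)$ evaluations suffice for the smaller expected regret $\sqrt{2r+\epsilon^2}$. The nodes are trained as usual, and nothing is assumed about the data. With $l$ further evaluations, the square root is replaced by the exact calibration bound of log-loss. We also prove that the cost $\log_2 m+O(1/\epsilon)$ obtained for $m$ classes is optimal up to a constant factor over all trees and inference procedures, and that no fixed tree attains it.

## 1 Introduction

When a classification problem has very many labels, scoring each of them at prediction time is too expensive. *Probabilistic classifier trees* (PCTs) avoid this by placing the labels at the leaves of a binary tree and estimating a branching probability in each internal node. Hierarchical softmax and probabilistic classifier chains are both of this form. Such trees are easy to train, but the most probable label need not lie on the greedy path, so prediction requires search.

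Dembczyński, Kotłowski, Waegeman, Busa-Fekete and Hüllermeier [8], building on [9], quantified the resulting trade-off. For a tree of height $l$ and $\epsilon=2^{-c}$, $1\le c\le l$, their search takes $O(l/\epsilon)$ steps and gives a classifier $h$ with

$$\mathrm{reg}_{0/1}(h)\le\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\epsilon-2^{-l},\tag{1}$$

where $Q$ is the estimated distribution. Other search methods have been studied [12,14,15], and the analysis has been carried over to multi-label trees [5,19]. To our knowledge, none of this work improves on the worst-case cost $l/\epsilon$.

Our main result replaces the product of $l$ and $1/\epsilon$ by their sum, and sharpens (1) at the same time. We use a random code for the labels. This can be a random balanced tree, of the kind used in the multi-class experiments of [8], or any given code preceded by $O(\log(1/\epsilon))$ hash bits. A beam search of decreasing width then achieves

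$$\mathbb E\,\mathrm{reg}_{0/1}(h)\le\sqrt{2\,\mathbb E\,\mathrm{reg}_{\log}(Q)+\tfrac23\epsilon^2}\qquad\text{with } l+O(1/\epsilon)\text{ evaluations},\tag{2}$$

where the expectation is over the code. The difficulty is that $Q$ is learned after the code is drawn, so the code is not random relative to $Q$. We therefore cannot argue, as for (1), that the search nearly maximizes $Q$. Instead we compare its output directly with the true distribution. Two lower bounds show that the cost in (2) is optimal and that randomizing the tree is necessary.

Section 2 fixes the setting, and Section 3 describes the codes and the search. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses related approaches, Section 7 treats multi-label and top-$k$ prediction, and Section 8 concludes.

## 2 Problem statement

Examples $(x,y)$ follow a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,m\}$ and $m\ge2$. The regret of a classifier $h$ under 0/1 loss is

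$$\mathrm{reg}_{0/1}(h)=\mathbb E_x\Big[\max_y P(y|x)-P(h(x)|x)\Big].$$

A binary prefix code for $\mathcal Y$ defines a tree of some height $l$. We identify each node with the set of labels below it. We pad code words with zeros, so that the nodes of level $d$ partition $\mathcal Y$ for every $d\ge0$.

Every node with two children has a classifier that, given $x$, outputs a distribution on these children. Multiplying the outputs along the path to a node $v$ gives $Q(v|x)$, and in particular a distribution $Q(\cdot|x)$ on $\mathcal Y$. Its log-loss regret is

$$\mathrm{reg}_{\log}(Q)=\mathbb E_x\,\mathrm{KL}\big(P(\cdot|x)\,\|\,Q(\cdot|x)\big).$$

This equals the expected sum of the node regrets along the path to the true label [8]. Logarithms are natural unless a base is shown. The *cost* of inference is the worst-case number of node classifiers evaluated for one instance.

Our bounds involve two increasing convex functions on $[0,1]$:

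$$\psi_1(t)=\frac{t^2}2,\qquad \psi_2(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t).$$

The expansion $\psi_2(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ shows that $\psi_1(t)\le\psi_2(t)\le t^2\log2$.

## 3 Probabilistic classifier trees with random codes

Let $\epsilon=2^{-c}$ for an integer $c\ge1$, and set

$$s=c+4,\qquad D=6s,\qquad w=32D,\qquad k_d=w+\big\lceil2^{(3s-d)/2}\big\rceil .$$

### 3.1 Coding and training

Following the terminology of hashing [6], we call a random tree *universal* if, for every $d\le D$, any two distinct labels share a node of level $d$ with probability at most $2^{-d}$. We have two constructions in mind.

- *Random balanced tree.* Take a tree with $m$ leaves in which every node divides its leaves as evenly as possible, and assign the labels by a uniform permutation. Then $l=\lceil\log_2m\rceil$, and the probability in question is at most $(\lceil m2^{-d}\rceil-1)/(m-1)\le2^{-d}$.
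- *Hashed prefix.* Take any prefix code, padded to a common length. Replace each word $z$ by $(Az\bmod2,\;z)$, where $A$ is a uniformly random binary matrix with $D$ rows. The probability is exactly $2^{-d}$, and the height grows by $D=O(\log(1/\epsilon))$.

The tree is drawn once, before training. The node classifiers may depend on it in any way.

### 3.2 Inference

The search keeps all nodes down to level $s$, narrows its beam geometrically, and finishes with $b\in\{1,2\}$ greedy descents. Ties are broken arbitrarily.

**Algorithm 1** (narrowing beam search).

1. Let $S_0$ consist of the root.
2. For $d=1,\dots,D$, let $S_d$ consist of the $k_d$ children of nodes in $S_{d-1}$ with the largest $Q(v|x)$, or of all children if there are fewer. The other children are *dropped*.
3. Select the $b$ nodes of $S_D$ with the largest $Q(v|x)$, or all of them if there are fewer. From each, descend to a label, always moving to the more probable child.
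4. Among the labels reached, return as $h_b(x)$ the one with the largest $Q(y|x)$.

**Theorem 1.** *On every tree, Algorithm 1 has cost at most $bl+71/\epsilon+33D^2=bl+O(1/\epsilon)$.*

*Proof.* Since $|S_d|\le\min\{2^d,k_d\}$, step 2 costs at most

$$\sum_{d<s}2^d+\sum_{d\ge s}2^{(3s-d)/2}+D(w+1)\le(3+\sqrt2)\,2^s+33D^2 .$$

Here $2^s=16/\epsilon$. The descents cost at most $bl$. □

## 4 Regret bounds

The tree enters our bound only through its *collision probabilities*

$$\kappa_d=\mathbb E_x\,C_d(x),\qquad C_d(x)=\sum_{v\text{ in level }d}\ \sum_{\substack{y,y'\in v\\ y\ne y'}}P(y|x)P(y'|x).$$

Define

$$\Gamma=3\Big(\sum_{d=s+1}^D\sqrt{\kappa_d/k_d}\Big)^2+D\sqrt{\kappa_D}+2^{-D/2}.$$

This quantity does not depend on $Q$.

We first analyze the two phases of the search for a fixed tree and a fixed $x$. Write $p=P(\cdot|x)$, $q=Q(\cdot|x)$, $C_d=C_d(x)$ and $\hat y=h_b(x)$. Let $K=\mathrm{KL}(p\|q)$, which we may assume finite.

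We use three facts. First, Pinsker's inequality gives $|p(A)-q(A)|\le\sqrt{K/2}$ for every $A\subseteq\mathcal Y$. Second, if $p(A)>q(A)$, then

$$K\ \ge\ p(A)\log\frac{p(A)}{q(A)}-p(A)+q(A)\ \ge\ \frac{(p(A)-q(A))^2}{2p(A)}.\tag{3}$$

The first inequality is data processing for the partition $\{A,A^c\}$, with $\log t\ge1-1/t$ applied to the term of $A^c$. The second follows by writing the middle expression as $\int_{q(A)}^{p(A)}\log(t/q(A))\,dt$ and using the same estimate.

Third, let $\rho(v)=p(v)-\max_{y\in v}p(y)$ be the *residual* of a node $v$. Since $p(v)^2-\sum_{y\in v}p(y)^2\ge p(v)\rho(v)\ge\rho(v)^2$, the Cauchy–Schwarz inequality gives, for any set $S$ of nodes of level $d$,

$$\sum_{v\in S}\rho(v)\le\sqrt{|S|\,C_d}.\tag{4}$$

Let $a_d$ be the largest value of $p(y)$ over labels $y$ in nodes of $S_d$. Thus $\max_yp(y)=a_0\ge a_1\ge\dots\ge a_D\ge p(\hat y)$. Put $R=\sum_{d=s+1}^D\sqrt{C_d/k_d}$.

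**Lemma 1.** $a_0-a_D\le2K+0.28\sqrt K+R$.

*Proof.* Consider a level $d$ with $a_d<a_{d-1}$. Some node $u_d$ with $p(u_d)\ge a_{d-1}$ is dropped at this level. Hence $d>s$, $|S_d|=k_d$, and $q(u_d)\le q(v)$ for all $v\in S_d$. In particular, $q(u_d)\le1/w$.

Every $v\in S_d$ satisfies $p(v)\le a_d+\rho(v)$. Applying Pinsker's inequality to the union of these nodes, and then (4), we get

$$q(u_d)\le\frac1{k_d}\sum_{v\in S_d}q(v)\le a_d+\sqrt{C_d/k_d}+\frac{\sqrt{K/2}}{w}.$$

Therefore

$$a_{d-1}-a_d\le p(u_d)-q(u_d)+\sqrt{C_d/k_d}+\frac{\sqrt{K/2}}w .$$

Dropped nodes are pairwise disjoint. Let $U$ be the union of the nodes $u_d$, and let $\delta=p(U)-q(U)$. Summing over the levels gives

$$a_0-a_D\le\delta+R+\tfrac1{32}\sqrt{K/2}.$$

Moreover, $q(U)\le D/w=1/32$. If $\delta>0$, then (3) gives $\delta^2\le2K(\delta+1/32)$, so $\delta\le2K+\sqrt K/4$. Finally, $\frac14+\frac1{32\sqrt2}<0.28$. □

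The next lemma shows that one or two descents suffice, however long the remaining paths are.

**Lemma 2.** *Let $\gamma=a_D-p(\hat y)$ and $K'=K+D\sqrt{C_D}+2^{-D/2}$. Then $\psi_b(\gamma)\le K'$ and $\gamma^2\le4a_DK'$.*

*Proof.* Assume $\gamma>0$ and write $a=a_D$. Fix a label $y$ in a node of $S_D$ with $p(y)=a$, so that $y\ne\hat y$. Let $v_i$ denote the selected nodes and $\hat y_i$ the labels reached from them, numbered so that $\hat y=\hat y_1$.

In each $v_i$ choose a label $z_i$ maximizing $p$, taking $z_i=y$ if $y\in v_i$. Put $F_i=v_i\setminus\{z_i\}$ and $F=\bigcup_iF_i$. Then $y\notin F$, and $p(F)\le2\sqrt{C_D}$ by (4). If a descent misses $z_i$, then at some step it prefers a subset of $F_i$ to a node containing $z_i$. Hence

$$\hat y_i\ne z_i\quad\Longrightarrow\quad q(z_i)\le q(F_i).\tag{5}$$

*Removing the residuals.* Let $p'$ equal $p$ outside $F$ and zero on $F$. We claim, with $0\log0=0$, that

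$$K'\ge\sum_zp'(z)\log(1+g(z))\quad\text{whenever } g:\mathcal Y\to[-1,1]\text{ and }\sum_zq(z)g(z)\le0.\tag{6}$$

Let $\theta=2^{-D/2}$ and $f=1+(1-\theta)g$. By Jensen's inequality, $\sum_zp(z)\log f(z)-K\le\log\sum_zq(z)f(z)\le0$. On $F$ we use $\log f\ge\log\theta\ge-D/2$. Outside $F$, concavity gives $\log f\ge(1-\theta)\log(1+g)\ge\log(1+g)-\theta$. This proves (6).

*Witnesses.* Call $W\subseteq\mathcal Y\setminus\{y\}$ a *witness* if $q(W)\ge q(y)$ and $p'(W)\le p(\hat y)$. Given a witness, put

$$\delta=a-p'(W)\ge\gamma,\qquad \sigma=a+p'(W)\le\min\{1,2a\}.$$

Then (6) with $g=(\delta/\sigma)(\mathbf 1_{\{y\}}-\mathbf 1_W)$ gives $K'\ge\sigma\psi_2(\delta/\sigma)$. By convexity and $\psi_2(0)=0$, this is at least $\psi_2(\delta)\ge\psi_b(\gamma)$. It is also at least $\delta^2/(2\sigma)\ge\gamma^2/(4a)$. So the lemma holds whenever a witness exists.

*Case 1: $y\in v_i$ for some $i$.* If $\hat y_i=y$, then $\{\hat y\}$ is a witness by step 4 of the algorithm. Otherwise $F_i$ is a witness by (5).

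In the remaining cases the node containing $y$ was not selected. Thus exactly $b$ nodes were selected, and $q(y)\le q(v_i)$ for each of them.

*Case 2: $\hat y=z_1$.* Then $v_1$ is a witness.

*Case 3: $\hat y\ne z_1$ and $b=2$.* If $\hat y_2\ne z_2$, then (5) gives $q(F)\ge(q(v_1)+q(v_2))/2\ge q(y)$. If $\hat y_2=z_2$, then

$$q(F)\ge q(\hat y)+q(F_2)\ge q(z_2)+q(F_2)=q(v_2)\ge q(y).$$

Either way, $F$ is a witness.

*Case 4: $\hat y\ne z_1$ and $b=1$.* For $\lambda\in[\frac12,1)$, let $g$ equal $\lambda$ at $y$, $1-2\lambda$ at $z_1$, $-1$ on $F$, and $0$ elsewhere. From $q(y)\le q(z_1)+q(F)$ and (5),

$$\sum_zq(z)g(z)\le(1-\lambda)\big(q(z_1)-q(F)\big)\le0.$$

So (6) gives $K'\ge a\log(1+\lambda)+p(z_1)\log(2-2\lambda)$.

With $\lambda=\frac12$ we get $K'\ge a\log\frac32\ge0.4a$. Since $\gamma\le a$, this proves $\gamma^2\le4aK'$. It also proves $\psi_1(\gamma)\le K'$ when $a\le0.8$.

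For $a>0.8$, take $\lambda=\frac23$ and use $p(z_1)\le1-a$:

$$K'-\frac{a^2}2\ \ge\ a\log\frac53+(1-a)\log\frac23-\frac{a^2}2.$$

The right side is concave in $a$, and it exceeds $0.007$ at both $a=0.8$ and $a=1$. Hence $\psi_1(\gamma)\le a^2/2\le K'$. □

We can now state the main result.

**Theorem 2.** *Let $b\in\{1,2\}$. For every distribution $P$, every tree and all node classifiers,*

$$\psi_b\big(\mathrm{reg}_{0/1}(h_b)\big)\le\mathrm{reg}_{\log}(Q)+\Gamma.\tag{7}$$

*If the tree is universal, then $\mathbb E\,\Gamma\le\epsilon^2/3$. Consequently, however $Q$ depends on the tree,*

$$\psi_b\big(\mathbb E\,\mathrm{reg}_{0/1}(h_b)\big)\le\mathbb E\,\mathrm{reg}_{\log}(Q)+\frac{\epsilon^2}3.\tag{8}$$

*Proof.* Fix $x$ and let $\beta=a_0-p(\hat y)$ be the conditional regret. We show that

$$\psi_b(\beta)\le K'+3R^2.\tag{9}$$

We may assume $K'<\psi_b(\beta)$, so that $K\le K'<\beta^2\log2$. By Lemma 2 this forces $a_D<a_0$. A mode $y^*$ of $p$ therefore lies in a dropped node, and so $q(y^*)\le1/w$.

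If $a_0\ge2e/w$, then (3) with $A=\{y^*\}$ gives

$$K\ge a_0\log(a_0w/e)\ge a_0\log2\ge\beta^2\log2,$$

a contradiction. Since $w\ge960$, it follows that $\beta$ and $a_D$ are at most $a_0<0.006$. Lemmas 1 and 2, together with $K\le K'\le\beta^2$, now give

$$\beta=(a_0-a_D)+\gamma\le2\beta^2+0.28\beta+R+2\sqrt{0.006}\,\beta\le\frac\beta2+R.$$

Hence $\psi_b(\beta)\le4R^2\log2\le3R^2$, which proves (9).

To obtain (7), average (9) over $x$. Apply Jensen's inequality to $\psi_b$ and to $\sqrt{C_D}$, and Minkowski's inequality in the form $(\mathbb E_xR^2)^{1/2}\le\sum_d\sqrt{\kappa_d/k_d}$.

For a universal tree, $\mathbb E\kappa_d\le2^{-d}$. Also $k_{s+j}\ge2^{s-j/2}$. The same two inequalities, now applied over the tree, give

$$\mathbb E\,\Gamma\le3\Big(2^{-s}\sum_{j\ge1}2^{-j/4}\Big)^2+(6s+1)\,8^{-s}\le85\cdot4^{-s}<\frac{\epsilon^2}3.$$

Here we used $(2^{1/4}-1)^{-2}<28$, and $6s+1\le2^s$ for $s\ge5$. Finally, (8) follows from (7) by convexity of $\psi_b$. □

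For $b=1$, inequality (8) is (2). At equal log-loss regret, this bound is smaller than (1) whenever $l\ge c+3$, because $\sqrt{2/3}<7/8$. For smaller $l$, Algorithm 1 is exhaustive. The price of search is also of lower order than in (1): at log-loss regret $r>0$, it is $O(\epsilon^2/\sqrt r)$.

The theorem also covers a single draw of the tree. By Markov's inequality, with probability at least $1-\eta$ we have $\Gamma\le\epsilon^2/(3\eta)$, and (7) then holds with this value for all $Q$ simultaneously.

For $b=2$, the function $\psi_2$ is the best possible even for exhaustive search. Give two labels the probabilities $(1\pm t)/2$, and let $Q$ be almost uniform on them while favoring the wrong one. The 0/1 regret is $t$, and the log-loss regret is arbitrarily close to $\psi_2(t)$.

## 5 Lower bounds on the cost of inference

In this section an inference procedure may be randomized and may know $P$, $Q$ and the tree in advance. It learns about the test instance only by evaluating node classifiers. It may choose any nodes in any order, and it sees their exact outputs.

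We use the lower bound for set disjointness [11,16], in the form given by the minimax principle. There is a constant $c_1>0$ such that, for all large $n$, some distribution $\mu_n$ on pairs of subsets of $\{1,\dots,n\}$ has the following property. Every deterministic two-party protocol that decides disjointness with error at most $1/3$ under $\mu_n$ exchanges at least $c_1n$ bits in the worst case.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $m\ge2$ and $0<\epsilon<1/4$, some distribution $P$ has the following property. On every tree there are node classifiers with $\mathrm{reg}_{\log}(Q)=0$ for which any procedure with regret at most $\epsilon$ has cost*

$$B\ge\max\big\{\log_2m-1,\ c_0\min\{m,1/\epsilon\}\big\}.$$

*Proof.* Let $P$ be the equal mixture of two distributions $P_1$ and $P_2$, defined below on disjoint sets of instances. The classifiers output the true conditional probabilities. In nodes of probability zero they put all mass on the first child. By fixing the random bits, we may assume that the procedure is deterministic with regret at most $\epsilon$. Its regret under each component is then at most $2\epsilon$.

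Under $P_1$, the label is uniform and is determined by $x$. Each evaluation has two possible results, so at most $2^B$ labels are ever predicted. Thus $1-2^B/m\le2\epsilon<1/2$, and $B>\log_2m-1$. In particular $B\ge1$.

Let $n=\min\{m,\lfloor1/(18\epsilon)\rfloor\}$. If $n$ is below a suitable absolute constant, then $B\ge1$ already proves the claim for small $c_0$, whatever $P_2$ is. Otherwise let $P_2$ draw $x=(A,A')$ from $\mu_n$, and set

$$P_2(y|x)\propto1+\mathbf 1_A(y)+\mathbf 1_{A'}(y)\quad\text{for }y\le n,\qquad P_2(y|x)=0\quad\text{for }y>n.$$

If $A\cap A'\ne\emptyset$, any prediction outside $A\cap A'$ has conditional regret at least $1/(3n)$. Since $2\epsilon\le1/(9n)$, testing whether the prediction lies in $A\cap A'$ decides disjointness with error at most $1/3$.

Two players holding $A$ and $A'$ simulate the procedure as follows. They maintain a partition of $\{1,\dots,n\}$ into cells, and both know how many elements of $A$ and of $A'$ lie in each cell. Initially there is one cell. To evaluate a node, they refine the partition by each of its two children. The cell counts then determine the classifier's output.

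Any two nodes are nested or disjoint. A refinement by a node $v$ can therefore split only one cell, namely what remains of the smallest previously used node containing $v$ (possibly the root) after its previously used descendants are removed. So there are at most $2B$ splits. When the smaller part of a split has size $t$, the players exchange their counts on that part, using at most $2\log_2(2t)$ bits.

At most $n/t$ splits have both parts of size at least $t$. Indeed, the cells of size at least $t$ that ever occur form a tree with at most $n/t$ leaves, and these splits are its branching points. Hence the $j$th largest of the smaller parts has size at most $n/j$.

We may assume $B\le n$. Including the initial counts and the final test, the disjointness bound gives

$$c_1n\le2\log_2(2n)+2+2\sum_{j=1}^{2B}\log_2\frac{2n}j\le2\log_2(2n)+2+4B\log_2\frac{en}B.$$

Since $t\log_2(e/t)\to0$ as $t\to0$, the ratio $B/n$ is bounded below by an absolute positive constant for large $n$. Finally, $n\ge\min\{m,1/\epsilon\}/36$. □

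The distribution in Theorem 3 does not depend on the tree, so the bound also applies to the expected regret over any random tree. On a random balanced tree, Algorithm 1 with $b=1$ costs $\log_2m+O(\min\{m,1/\epsilon\})$, since it evaluates no node twice. This is optimal up to a constant factor, and up to a factor $1+o(1)$ when $1/\epsilon=o(\log m)$.

If the distribution may depend on the tree, the cost is a product again.

**Theorem 4.** *Let $0<\epsilon\le1/4$, $n=\lfloor1/(4\epsilon)\rfloor$ and $M=\lfloor m/(2n)\rfloor\ge2$. For every tree there are $P$ and $Q$ with $\mathrm{reg}_{\log}(Q)=0$ for which any procedure with regret at most $\epsilon$ has cost $B\ge(n\log_3M-2)/6$.*

*Proof.* Number the labels from left to right, so that every node is an interval. Divide the first $2nM$ labels into $n$ consecutive blocks of length $2M$. An instance consists of independent uniform variables $Z_1,\dots,Z_n,I$, where $Z_i$ is an odd label of block $i$ and $I\in\{1,\dots,n\}$.

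The *reference* distribution puts mass $1/(2n)$ on each of $Z_i$ and $Z_i+1$, for all $i$. We obtain $P(\cdot|x)=Q(\cdot|x)$ from it by moving the mass of $Z_I+1$ to $Z_I$. Nodes of mass zero give a fixed output. Any prediction other than $Z_I$ has conditional regret at least $1/(2n)\ge2\epsilon$. So the procedure, which we may take to be deterministic, predicts $Z_I$ with probability at least $1/2$.

Call a request for the mass of $\{1,\dots,t\}$ a *probe at $t$*. Three probes determine the output of a node classifier. Run the procedure for at most $B$ evaluations on the reference distribution, and add a final probe at its prediction. A probe in block $i$ reveals exactly whether $t<Z_i$, $t=Z_i$ or $t>Z_i$, and probes outside the blocks reveal nothing. The transcript $\Pi$ therefore has entropy at most $(3B+1)\log3$.

Say that block $i$ is *hit* if some probe is at $Z_i$. This event is determined by $\Pi$, and when it occurs, $\Pi$ determines $Z_i$. By independence of the $Z_i$,

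$$\sum_i\Pr[i\text{ is hit}]\,\log M\le\sum_i\big(H(Z_i)-H(Z_i|\Pi)\big)\le H(\Pi)\le(3B+1)\log3.$$

The true and reference distributions differ only on the probe at $Z_I$. If block $I$ is not hit, the two runs coincide and the prediction is not $Z_I$. Since $I$ is independent of the reference run, $1/2\le(3B+1)/(n\log_3M)$. □

For $\epsilon\ge m^{-1/2}$ and large $m$, Theorem 4 gives $B=\Omega(\epsilon^{-1}\log m)$. At $\epsilon=1/\log_2m$, for example, every fixed tree needs $\Omega(\log^2m)$ evaluations in the worst case, while a random tree needs $O(\log m)$.

## 6 Relation to other approaches

### 6.1 Label trees and calibration

The closest results are those of [8,9]. For probabilistic label trees, Wydmuch et al. [19] bound the regret under exact search, and Busa-Fekete et al. [5] bound the cost of threshold-based prediction. Trauger and Tewari [17] show that exact decoding from conditional probabilities can require exponentially many queries in the sequence length.

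Filter trees [4] and the method of Zhuo et al. [21] obtain consistent greedy or beam search by making the training of a node depend on other classifiers. Their nodes no longer estimate branching probabilities, so our lower bounds do not apply to them.

The function $\psi_2$ is the known calibration function of log-loss under exact maximization [2,3]. Theorem 2 shows that it is retained, up to an additive $\epsilon^2/3$, at cost $2l+O(1/\epsilon)$.

### 6.2 Hashing and elimination

Several of our tools come from other areas. Bounding collision mass by universal hashing underlies the Count-Min sketch [7], and isolation by random parities is due to Valiant and Vazirani [18]. Medini et al. [13] hash classes to save memory, but their prediction rule still scores every class.

Beam search for classifier chains was proposed in [12], and beams that are widest at the first step were recently examined in [20]. Our geometric schedule follows the idea of median elimination for bandits [10]. The reduction from disjointness to the largest frequency goes back to Alon, Matias and Szegedy [1]. In Theorem 3 we add the accounting of cell sizes, which avoids the loss of a logarithmic factor.

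## 7 Extensions

For multi-label classification with $L$ binary labels, the hashed prefix adds $D$ parity labels at the start of a classifier chain. Regard all strings of length $L+D$ as classes. Those with inconsistent parities have probability zero and do not affect $\kappa_d$. Discarding the parity bits of the output cannot increase the regret. Thus (2) holds for the 0/1 loss on label vectors at cost $L+O(1/\epsilon)$.

The additive cost also extends to recall at $k$. The conditional regret of a predicted set $\hat Y$ of at most $k$ labels is $\max_{|A|\le k}p(A)-p(\hat Y)$, and we write $\mathrm{reg}_{@k}$ for its mean over $x$. For $0<\epsilon\le1$, redefine

$$s=\lceil\log_2(8k/\epsilon)\rceil,\qquad D=3s-2\lceil\log_2k\rceil,\qquad n_d=\lceil2^{(3s-d)/2}\rceil.$$

Run Algorithm 1 with widths $k+n_d$ and $k$ descents, and return all labels reached.

**Theorem 5.** *This procedure has cost $kl+O(k/\epsilon)$. On a tree that is universal for the new value of $D$, it satisfies $\mathbb E\,\mathrm{reg}_{@k}\le6\sqrt{\mathbb E\,\mathrm{reg}_{\log}(Q)}+\epsilon$.*

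*Proof.* Beyond $k$ evaluations on each of the $l$ levels, the search makes at most $\sum_{d<D}\min\{2^d,n_d\}=O(2^s)$ evaluations.

Fix $x$ and let $\tau=\sqrt{K/2}$. Let $V_d$ be the largest $p$-mass of at most $k$ labels in nodes of $S_d$. Suppose that a set $A$ attains $V_{d-1}$ and that $j\ge1$ nodes meeting $A$ are dropped at level $d$. Call their union $U_d$. Then $d>s$, and some $n_d$ nodes of $S_d$ avoid $A$.

By Pinsker's inequality and (4), the average of $q(v)-\max_{y\in v}p(y)$ over these nodes is at most $\tau/n_d+\sqrt{C_d/n_d}$. Take the $j\le k\le n_d$ nodes where it is smallest, and replace the dropped labels of $A$ by their most probable labels. Each retained node has at least the $q$-mass of each dropped node, so

$$V_{d-1}-V_d\le p(U_d)-q(U_d)+k\tau/n_d+k\sqrt{C_d/n_d}.$$

The sets $U_d$ are disjoint, and $n_d\ge k\,2^{(D-d)/2}$. Summing gives

$$V_0-V_D\le(3+\sqrt2)\tau+k\sum_{d=s+1}^D\sqrt{C_d/n_d}.$$

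The selected nodes have at least the $q$-mass of any $k$ nodes of $S_D$, so their $p$-mass is at least $V_D-2\tau$. Let $z_i$ maximize $p$ in the $i$th selected node, let $F$ consist of all other labels in these nodes, and let $Z$ be the set of those $z_i$ that the descents miss. By (5), $q(Z)\le q(F)$, and hence $p(Z)\le p(F)+2\tau$. With (4), this gives

$$p(\hat Y)\ge V_D-2\tau-p(F)-p(Z)\ge V_D-4\tau-2\sqrt{kC_D}.$$

The terms in $\tau$ total $(7+\sqrt2)\tau\le6\sqrt K$. The collision terms have expectation at most $5.3\,k2^{-s}+4(k2^{-s})^{3/2}\le\epsilon$. Jensen's inequality completes the proof. □

## 8 Conclusion

With a random code, a PCT reaches search error $\epsilon$ at the cost of one greedy descent plus $O(1/\epsilon)$ evaluations, and its regret bound is sharper than (1). No tree or inference procedure can improve the order of this cost, and no fixed tree can match it for all distributions.

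The result has two limitations. We have not optimized the constants, so the saving in cost is asymptotic. Also, as in (1), the log-loss regret is that of the tree actually trained. Every distribution can be represented on every tree, but simple node classifiers may fit a random code less well than a learned one. Since (7) holds for every tree, it suggests learning a tree that keeps both the log-loss and the collision probabilities small.

## References

1. Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. JCSS 58(1), 137–147 (1999)
2. Ávila Pires, B., Szepesvári, C.: Multiclass classification calibration functions. arXiv:1609.06385 (2016)
3. Bartlett, P.L., Jordan, M.I., McAuliffe, J.D.: Convexity, classification, and risk bounds. JASA 101(473), 138–156 (2006)
4. Beygelzimer, A., Langford, J., Ravikumar, P.: Error-correcting tournaments. In: ALT (2009)
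5. Busa-Fekete, R., Dembczyński, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., Xu, C.: On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294 (2019)
6. Carter, J.L., Wegman, M.N.: Universal classes of hash functions. JCSS 18(2), 143–154 (1979)
7. Cormode, G., Muthukrishnan, S.: An improved data stream summary: the count-min sketch and its applications. J. Algorithms 55(1), 58–75 (2005)
8. Dembczyński, K., Kotłowski, W., Waegeman, W., Busa-Fekete, R., Hüllermeier, E.: Consistency of probabilistic classifier trees. In: ECML PKDD (2016)
9. Dembczyński, K., Waegeman, W., Hüllermeier, E.: An analysis of chaining in multi-label classification. In: ECAI (2012)
10. Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7, 1079–1105 (2006)
11. Kalyanasundaram, B., Schnitger, G.: The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. 5(4), 545–557 (1992)
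12. Kumar, A., Vembu, S., Menon, A.K., Elkan, C.: Beam search algorithms for multilabel learning. Machine Learning 92(1), 65–89 (2013)
13. Medini, T., Huang, Q., Wang, Y., Mohan, V., Shrivastava, A.: Extreme classification in log memory using count-min sketch: a case study of Amazon search with 50M products. In: NeurIPS (2019)
14. Mena, D., Montañés, E., Quevedo, J.R., del Coz, J.J.: Using A* for inference in probabilistic classifier chains. In: IJCAI (2015)
15. Poggi, R., Read, J.: Monte Carlo tree search for classifier chains. arXiv:2611.32118 (2026)
16. Razborov, A.A.: On the distributional complexity of disjointness. Theoretical Computer Science 106(2), 385–390 (1992)
17. Trauger, J., Tewari, A.: On next-token prediction in LLMs: how end goals determine the consistency of decoding algorithms. arXiv:2505.11183 (2025)
18. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoretical Computer Science 47, 85–93 (1986)
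19. Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., Dembczyński, K.: A no-regret generalization of hierarchical softmax to extreme multi-label classification. In: NeurIPS (2018)
20. Yao, H., Zhu, H.: Where beam search loses top-ranked items: first-step coverage in generative recommendation. arXiv:2611.01072 (2026)
21. Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., Gai, K.: Learning optimal tree models under beam search. In: ICML (2020)
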